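# A short proof of the doubly robust expansion for survival under a treatment regime using an instrumental variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia, Zhan and Zhang estimate the survival probability under a treatment regime by two Kaplan–Meier type estimators that use a binary instrument to remove unmeasured confounding. Their main theorem expands the error of the doubly robust estimator into a sample mean, a product of nuisance errors and a negligible term. This article gives one short proof for both estimators. It rests on an identity for the conditional bias and on Duhamel's equation, and it needs no efficient influence function, Nelson–Aalen approximation or delta method. The theorem as printed is false: it has the wrong sample mean, and it omits a denominator bound that its proof uses. We show both defects by example and prove the repaired statement, with a remainder that is no larger in order than the original and contains no hazard derivatives.

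**Keywords:** Duhamel equation, Double robustness, Instrumental variable, Product-limit estimator.

## 1 Introduction

A treatment regime is a rule that chooses a treatment from a patient's covariates. Value search methods select a rule by maximizing an estimate of its value, and Jiang et al. (2017) did this for the $t$-year survival probability with weighted Kaplan–Meier estimators. For studies with unmeasured confounding, Wang and Tchetgen Tchetgen (2018) and Cui and Tchetgen Tchetgen (2021) developed weights and augmentation terms based on an instrumental variable (IV). Xia, Zhan and Zhang (2022), henceforth XZZ, combined the two constructions. Their main result, Theorem 3.2, expands the doubly robust estimator, and their Theorem 3.1 is its counterpart without augmentation. All references to XZZ are to the version whose title appears in the bibliography.

XZZ treat the two estimators separately. They import an identification formula and an efficient influence function, and compute the bias through a long chain of equalities. They then linearize a Nelson–Aalen ratio and return to the survival scale by an asserted asymptotic equivalence and the delta method.

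The present proof has two main steps. Firstly, the bias is a single expectation, the weight error times a residual. This yields identification and double robustness together. Secondly, the product-limit error is exactly a sample mean with a data-dependent integrand. No integrand of bounded variation can increase the order of the bias, so the integrand may be replaced by its population value. This avoids linearizing either the ratio or the product. The argument also supplies the correct linear term; the one printed in XZZ is refuted in Section 4.

The tools are classical. The identification step follows the idea of Cui and Tchetgen Tchetgen (2021, Theorem 2.1). For Duhamel's equation see Gill (1980) and Gill and Johansen (1990). Writing the Kaplan–Meier error as an empirical process at an estimated function goes back to van der Laan (1995) and Gill (1994), and Mao (2026) uses a related bounded-variation argument for the Aalen–Johansen estimator. The split into bias and empirical process terms is reviewed by Kennedy (2016). The contribution here is to combine these ideas for signed, augmented and possibly misspecified IV weights. Beyond elementary analysis and the central limit theorem, only two textbook facts about Donsker classes are used without proof.

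Section 2 defines the estimators, and Section 3 states the results and compares them with the original ones. Section 4 gives the counterexamples and Section 5 discusses scope. The proofs are in Section S1.

## 2 Methodology

Let $L$ be the covariates, $Z\in\{0,1\}$ the instrument, $A\in\{0,1\}$ the treatment and $U$ the unmeasured confounder. The potential survival times $T^*(0),T^*(1)$ are positive, $T=T^*(A)$, and $C$ is the censoring time. We observe $n$ independent copies of $O=(L,Z,A,T\wedge C,I\{T\le C\})$. Put
$$N(s)=I\{T\le s,\ T\le C\},\qquad Y(s)=I\{T\wedge C\ge s\}.$$

Fix a time $t$ and a regime $d_\eta=I\{(1,L^T)\eta\ge0\}$, where $\eta$ is a unit vector. The letter $X$ stands for either $N$ or $Y$, and $X^*$ is the same process with $T^*(d_\eta)$ in place of $T$. The target is $S(t)$, where
$$S(s)=S^*(s;\eta)=P\{T^*(d_\eta)>s\},\qquad d\Lambda=-dS/S_-,$$
and the subscript "$-$" denotes a left limit. Also let
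$$S_C(s)=P(C\ge s),\quad f_z=P(Z=z\mid L),\quad p_z=P(A=1\mid Z=z,L),\quad \delta=p_1-p_0 .$$

We write $\mathbb P_n$ for the sample mean, $\mathbb P$ for the expectation over a new observation with all estimates held fixed, and $\|\cdot\|$ for the $L^2(\mathbb P)$ norm. Times range over $[0,t]$. For a function $k$ of time, $|k|_V$ is $\sup|k|$ plus the total variation of $k$, so that $|kl|_V\le|k|_V|l|_V$. The symbol $O_p(R)$ means $R$ times a sequence bounded in probability, and $K$ is a finite constant that may change from line to line.

### 2.1 Weighted estimator of the potential survival probability

**Assumption 1** (Censoring). $C\perp\{T^*(0),T^*(1),Z,L,A\}$ and $S(t)S_C(t)>0$.

**Assumption 2** (Latent unconfoundedness). $T^*(a)\perp(Z,A)\mid L,U$ for $a=0,1$.

**Assumption 3** (IV independence and positivity). $Z\perp U\mid L$, and $0<f_1<1$ almost surely.

**Assumption 4** (Independent compliance type). $P(A=1\mid Z=1,L,U)-P(A=1\mid Z=0,L,U)=\delta$ almost surely.

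This is the model of XZZ, with the exclusion restriction built into the notation. They leave two items implicit. They divide by $\mathbb PY^*$, which requires $S_C(t)>0$. They also invoke the identification theorem of Cui and Tchetgen Tchetgen (2021), whose Assumption 2 is the one above and expresses what it means for $U$ to be the confounder.

Let $\hat f_z,\hat p_z$ be fitted probabilities, and put
$$\hat\delta=\hat p_1-\hat p_0,\qquad \hat w=\frac{2Z-1}{\hat\delta\hat f_Z},\qquad B=(2A-1)I\{A=d_\eta\}=A+d_\eta-1 .$$
The weighted estimator $\hat S_I$ uses the processes
$$\hat X=\hat wBX,\qquad X=N,Y,\tag{1}$$
in the product integral
$$\hat S(s)=\prod_{u\le s}\Big\{1-\frac{\mathbb P_n\,d\hat N(u)}{\mathbb P_n\hat Y(u)}\Big\},\quad\text{that is,}\quad d\hat S=-\hat S_-\frac{\mathbb P_n\,d\hat N}{\mathbb P_n\hat Y},\quad \hat S(0)=1.\tag{2}$$

### 2.2 Doubly robust estimator of the potential survival probability

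Let $h_z^X(s)=E\{BX(s)\mid Z=z,L\}$, and let $\Lambda_T$ be the cumulative hazard of $T$ given $Z=z$, $L$ and $A=d_\eta$. By Assumption 1,
$$h_z^Y(s)=(p_z+d_\eta-1)\,P(T\ge s\mid Z=z,L,A=d_\eta)\,S_C(s),\qquad h_z^N(s)=\int_0^sh_z^Y\,d\Lambda_T .$$
Take a fitted right-continuous cumulative hazard $\hat\Lambda_T$ with $\hat\Lambda_T(0)=0$, its survival function $\hat S_T=\exp(-\hat\Lambda_T)$, and a fitted survival function $\hat S_C$. Define
$$\hat h_z^Y=(\hat p_z+d_\eta-1)\hat S_T\hat S_C,\qquad \hat h_z^N(s)=\int_0^s\hat h_z^Y\,d\hat\Lambda_T,\qquad \hat\gamma^X=\frac{\hat h_1^X-\hat h_0^X}{\hat\delta}.$$
Each $\hat h_z^X$ is monotone in $s$. It is bounded by one in absolute value, because $\int e^{-\hat\Lambda_T}d\hat\Lambda_T\le1$. The doubly robust estimator $\hat S_D$ of XZZ is (2) with
$$\hat X=\hat we+\hat\gamma^X,\qquad e=BX-\hat h_0^X-(A-\hat p_0)\hat\gamma^X.\tag{3}$$
Formula (1) is formula (3) with $\hat h_z^X=0$.

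## 3 Asymptotic properties

**Condition 1.** With probability tending to one, the functions $\hat f_z$, $\hat p_z$ and, for $\hat S_D$, all $\hat h_z^X(s)$ belong to a fixed Donsker class.

**Condition 2.** $\hat\delta\ge\epsilon$ and $\hat f_z\ge\epsilon$ for $z=0,1$ and a constant $\epsilon\in(0,1)$.

**Condition 3.** $\sup_s|\mathbb P_n\hat Y(s)|^{-1}=O_p(1)$.

The first two are the Donsker and positivity conditions of XZZ, written out. Their remainder presupposes a continuous $\hat\Lambda_T$, and in that case it suffices to impose Condition 1 on $\hat f_z,\hat p_z$ and the $\hat S_T(s)$. Indeed $\hat h_z^N=(\hat p_z+d_\eta-1)\int\hat S_C\,d(1-\hat S_T)$, so (D1) and Lemma S2 below apply.

XZZ use Condition 3 when they treat the denominator as a constant. **It holds automatically if the remainder $R$ below is $o_p(1)$**, and Example 4.2 shows that it cannot be dropped in general.

For either estimator define
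$$\hat M(s)=\hat N(s)-\int_0^s\hat Y\,d\Lambda,\qquad k=\frac1{S\,S_C},\qquad \hat\phi=-S(t)\int_0^tk\,d\hat M.\tag{4}$$

**Theorem 3.1.** *Under Assumptions 1–4 and Conditions 1–3, the estimator $\hat S=\hat S_I$ satisfies*
$$\hat S(t)-S(t)=O_p(R)+(\mathbb P_n-\mathbb P)\hat\phi+o_p(n^{-1/2}),\tag{5}$$
*with $R=R_I=\sum_z\|\hat\delta\hat f_z-\delta f_z\|$. The middle term is $O_p(n^{-1/2})$.*

*Suppose also that the functions in Condition 1 converge in probability, in $\|\cdot\|$ and uniformly in $s$, to those of a fixed working model, correct or not. Then $\hat\phi$ may be replaced by the function $\phi$ computed from that model, and $\sqrt n(\mathbb P_n-\mathbb P)\phi$ converges in distribution to $\mathcal N(0,\operatorname{Var}\phi)$.*

**Theorem 3.2.** *Under the same hypotheses, the conclusions of Theorem 3.1 hold for $\hat S=\hat S_D$ with*
$$R=R_D=\max_{X}\,\sup_s\sum_z\|\hat\delta\hat f_z-\delta f_z\|\,\big\{\|\hat p_z-p_z\|+\|\hat h_z^X(s)-h_z^X(s)\|\big\}.$$

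Thus $\hat S_D$ is consistent if the $\hat p_z$ are consistent together with either the $\hat f_z$ or, uniformly in $s$, the $\hat h_z^X$. It converges at rate $n^{-1/2}$ if $R_D=O_p(n^{-1/2})$. It is asymptotically normal if the fits converge and $R_D=o_p(n^{-1/2})$.

For comparison, XZZ state
$$\hat S(t)-S(t)=O_p(R')+\mathbb P_n\phi^*+o_p(n^{-1/2}),\tag{6}$$
where $\phi^*$ is a bounded, mean-zero integral against $dN^*-Y^*d\Lambda$. Their $R'$ equals $R_I$ for $\hat S_I$. For $\hat S_D$ it is
$$R'=\sup_s\sum_z\|\hat\delta\hat f_z-\delta f_z\|\,\big\{\|\hat p_z-p_z\|+\|(\hat h_z^Y-h_z^Y)(s)\|+\|(\hat h_z^Y\hat\lambda_T-h_z^Y\lambda_T)(s)\|\big\},$$
where $\lambda_T,\hat\lambda_T$ are hazard densities.

Minkowski's inequality gives $R_D\le\max(1,t)R'$. Hence (5) holds with their remainder, and $R_D$ remains meaningful for step-function fits. Since $\mathbb P_n\phi^*=O_p(n^{-1/2})$, the theorems give (6) verbatim whenever $n^{-1/2}=O_p(R')$. They always give (6) with last term $O_p(n^{-1/2})$. In general (6) is false, by Example 4.1. The repair in (5) replaces the unobservable $N^*,Y^*$ by $\hat N,\hat Y$ and reverses the sign.

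The same proof gives consistency of the estimated regime. Let $R^{(0)},R^{(1)}$ be the remainders for the two constant regimes.

**Corollary 3.3.** *For either estimator, suppose that Assumptions 1–4 and Conditions 1–2 hold for both constant regimes, that $R^{(0)}+R^{(1)}=o_p(1)$, and that $\inf_\eta S^*(t;\eta)>0$. Then*
$$\sup_\eta|\hat S(t;\eta)-S^*(t;\eta)|=O_p(n^{-1/2}+R^{(0)}+R^{(1)}).$$
*If the supremum of $S^*(t;\cdot)$ outside each neighbourhood of $\eta^{opt}$ is less than $S^*(t;\eta^{opt})$, then any maximizer $\hat\eta$ of $\hat S(t;\cdot)$ converges in probability to $\eta^{opt}$.*

## 4 Examples

In both examples $L$ and $U$ are constant, $d_\eta=1$, $C=t+1$, and $A=Z$ is Bernoulli$(1/2)$. The time $T^*(0)=T^*(1)=T$ is standard exponential and independent of $Z$, and $\hat p_z=p_z=z$. The causal assumptions of XZZ hold, as do Assumptions 1–4 and Conditions 1–2.

**Example 4.1** (The linear term). Use the true nuisance functions, so that $R'=0$, and put $\xi=I\{T>t\}-e^{-t}$. Then (3) reads $\hat X=2Z(X-\mathbb PX)+\mathbb PX$. Since $\hat Y=1-\hat N_-$, the solution of (2) is $1-\mathbb P_n\hat N$. With probability tending to one the denominator stays away from zero, and
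$$\hat S_D(t)-S(t)=\mathbb P_n(2Z\xi).$$
Likewise $\hat S_I(t)-S(t)=\mathbb P_n(Z\xi)/\mathbb P_nZ=\mathbb P_n(2Z\xi)+o_p(n^{-1/2})$.

In either case (6) would force $\mathbb P_n(2Z\xi-\phi^*)=o_p(n^{-1/2})$. But $\phi^*$ is a function of $T$ alone, so
$$\operatorname{Var}(2Z\xi-\phi^*)\ge E\operatorname{Var}(2Z\xi\mid T)=E\xi^2>0.$$
This contradicts the central limit theorem, whatever sign or normalization $\phi^*$ is given. The faulty step in XZZ is the claim that $(\mathbb P_n-\mathbb P)(\hat X-X^*)=o_p(n^{-1/2})$. Here $\hat X$ and $X^*$ have equal means but are not close in $L^2$.

Now fit instead a continuous $\hat S_T$ with $\hat S_T(t)=c$. Still $R'=0$, and the error of $\hat S_D$ is $\mathbb P_n\{2Z\xi+(2Z-1)(e^{-t}-c)\}$. The summand has variance $2E\xi^2+(e^{-t}-c)^2$. Alternating between this fit, with $c\ne e^{-t}$, and the true one destroys the limit law. So normality does require a convergence hypothesis.

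**Example 4.2** (The denominator). Let $t>s_0=\log4$. Fit $\hat f_1=1/4$ and $\hat\Lambda_T=0$, and let $\hat S_C$ equal $1$ on $[0,s_0]$ and $1/2$ afterwards. Then $\hat N=4ZN$, and
$$\hat y(s):=\mathbb P_n\hat Y(s)=4\mathbb P_n\{ZY(s)\}-(4\mathbb P_nZ-1)\hat S_C(s).$$
For odd $n$ this never vanishes. The product telescopes on each side of $s_0$, giving almost surely
$$\hat S_D(t)=\frac{\hat y(s_0)\,\hat y(t)}{\hat y(s_0+)}.$$
The numerator tends to $-\frac12(2e^{-t}-\frac12)\ne0$ and the denominator tends to zero. So $|\hat S_D(t)|\to\infty$ along odd $n$, although $R_D$ and $R'$ are finite constants. Both (5) and (6) fail.

## 5 Discussion

The passage from $(\hat N,\hat Y)$ to $\hat S$ uses only bounded variation, a Donsker property, a stable denominator and a bound on the bias. The instrument enters only through the bias bound, which needs no lower bound on the true $\delta$.

The statements of XZZ about kernel smoothing are separate from the expansion and are not treated here. Later, retitled versions of their preprint modify the estimators to allow covariate-dependent censoring. The theorems and proofs of those versions are not examined in this article.

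## S1 Proofs

Call a class *bounded Donsker* if it is uniformly bounded and $\mathbb P$-Donsker. The indicators $N(s)$, $Y(s)$ and $d_\eta$ are standard examples. We use two facts from van der Vaart and Wellner (1996, Sections 2.10 and 2.1.2), with outer probability where needed.

**(D1)** Bounded Donsker classes remain so under finite unions, sums, products, convex hulls and pointwise limits of sequences. The same holds for reciprocals, if the functions exceed a common positive constant.

**(D2)** Over a bounded Donsker class, $\sup_g|(\mathbb P_n-\mathbb P)g|=O_p(n^{-1/2})$. If $c_n\to0$, the supremum over its members with $\|g\|\le c_n$ is $o_p(n^{-1/2})$.

**Lemma S1.** *Under Assumptions 1–4 and Condition 2, $\sup_s|\mathbb P\hat X(s)-\mathbb PX^*(s)|\le KR$ for both estimators and $X=N,Y$.*

**Proof.** Fix $X$ and $s$, and drop the argument $s$ and the superscript $X$. Put $r_z=1$ for $\hat S_I$, and $r_z=|\hat p_z-p_z|+|\hat h_z-h_z|$ for $\hat S_D$. By Cauchy–Schwarz it suffices to show
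$$|E(\hat X-X^*\mid L)|\le K\sum_z|\hat\delta\hat f_z-\delta f_z|\,r_z.\tag{7}$$
Where $|\delta|<\epsilon^2/2$, we have $|\hat\delta\hat f_z-\delta f_z|\ge\epsilon^2/2$ and $r_0+r_1\ge|\hat\delta-\delta|\ge\epsilon/2$. The left side of (7) is bounded, so (7) holds there.

Elsewhere let $w=(2Z-1)/(\delta f_Z)$. Assumptions 3 and 4 give
$$E(w\mid L,U)=0,\qquad E(wA\mid L,U)=1,\qquad\text{hence}\qquad E(wB\mid L,U)=1.$$
Since $B=0$ unless $A=d_\eta$, we have $BX=BX^*$. Integrate out $C$ by Assumption 1, then condition on $(L,U)$ and use Assumption 2. This gives $E(wBX\mid L)=E(X^*\mid L)$, so the residual in (3) satisfies $E(we\mid L)=E(X^*\mid L)-\hat\gamma$. Therefore
$$E(\hat X-X^*\mid L)=E\{(\hat w-w)e\mid L\}=\sum_z(2z-1)\frac{\delta f_z-\hat\delta\hat f_z}{\delta\,\hat\delta\hat f_z}\,E(e\mid Z=z,L).$$
The denominators are at least $\epsilon^4/2$ in absolute value. For $\hat S_I$ we have $|e|\le1$. For $\hat S_D$, the relation $\hat h_z=\hat h_0+(\hat p_z-\hat p_0)\hat\gamma$ gives
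$$E(e\mid Z=z,L)=(h_z-\hat h_z)-(p_z-\hat p_z)\hat\gamma,\qquad|\hat\gamma|\le2/\epsilon.$$
This proves (7). ∎

**Lemma S2.** *Let $m(u)$, $0\le u\le t$, be functions of $O$ with right-continuous paths, $m(0)=0$ and $|m|_V\le K$. Let $l$ be a function of time with $|l|_V<\infty$.*

*(a) If $\nu(g)$ denotes $|\mathbb Pg|$, $|\mathbb P_ng|$ or $\|g\|$, then $\nu(\int_0^sl\,dm)\le2|l|_V\sup_u\nu(m(u))$.*

*(b) If all $m(u)$ lie in a fixed bounded Donsker class and $|l|_V\le1$, then $\int_0^sl\,dm$ lies in another fixed bounded Donsker class.*

**Proof.** By scaling, take $|l|_V\le1$. Then $l$ is a difference of two nonincreasing functions with values in $[0,1]$. Each such function $\kappa$ is within $1/j$ of $j^{-1}\sum_{i=1}^jI\{\kappa\ge i/j\}$, and these level sets are initial intervals. So $\frac12\int_0^sl\,dm$ is a uniform limit of convex combinations of the functions $\pm m(u)$ and $\pm m(u-)$. The triangle inequality and dominated convergence give (a), and (D1) gives (b). ∎

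**Proof of Theorems 3.1 and 3.2.** Work on the event in Condition 1, and put $\rho=n^{-1/2}+R$.

*Step 1: the averaged processes.* The paths of $\hat N$ and $\hat Y$ are combinations of bounded monotone functions with bounded coefficients, and $\Lambda(t)<\infty$. Hence $|\hat N|_V,|\hat Y|_V,|\hat M|_V\le K$. By (D1), all $\hat N(s)$ and $\hat Y(s)$ lie in a fixed bounded Donsker class. So do all $\hat M(s)$, because $\int_0^s\hat Y\,d\Lambda=\int_0^{\Lambda(s)}\hat Y(\Lambda^{-1}(v))\,dv$ is a pointwise limit of Riemann sums. Here $\Lambda^{-1}$ is the generalized inverse.

Assumption 1 gives $y:=\mathbb PY^*=S_-S_C$ and $\mathbb PN^*(s)=\int_0^sy\,d\Lambda$. Lemma S1 and (D2) now yield
$$\sup_s|\mathbb P\hat M|\le KR,\qquad \sup_s|\mathbb P_n\hat M|+\sup_s|\mathbb P_n\hat Y-y|=O_p(\rho).\tag{8}$$
As $y\ge S(t)S_C(t)>0$, this also shows that $R=o_p(1)$ implies Condition 3.

*Step 2: the exact identity.* Since $d(1/S)=d\Lambda/S$, the product rule and (2) give
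$$d\Big(\frac{\hat S}{S}\Big)=\frac{\hat S_-}{S}\Big(d\Lambda-\frac{\mathbb P_n\,d\hat N}{\mathbb P_n\hat Y}\Big).$$
Integrating, we obtain Duhamel's equation in the form
$$\frac{\hat S(s)}{S(s)}-1=-\mathbb P_n\int_0^s\hat k\,d\hat M,\qquad \hat k=\frac{\hat S_-}{S\,\mathbb P_n\hat Y}.\tag{9}$$

Let $b=\sup_s|\mathbb P_n\hat Y|^{-1}=O_p(1)$. Then $|1/\mathbb P_n\hat Y|_V\le b+Kb^2$. The measure $\mathbb P_nd\hat N/\mathbb P_n\hat Y$ has total variation at most $Kb$, so (2) gives $|\hat S|\le e^{Kb}$ and $|\hat S_-|_V\le(1+Kb)e^{Kb}$. Thus $|\hat k|_V=O_p(1)$. By (8), (9) and Lemma S2(a),
$$\sup_s|\hat S-S|=O_p(\rho).\tag{10}$$
Since $k=S_-/(Sy)$, it follows from (8), (10) and Condition 3 that $\sup_s|\hat k-k|=O_p(\rho)$.

*Step 3: replacing $\hat k$ by $k$.* Put $\hat g=\int_0^t(\hat k-k)\,d\hat M$. At $s=t$, identity (9) reads
$$\hat S(t)-S(t)=(\mathbb P_n-\mathbb P)\hat\phi-S(t)\,\mathbb P\!\int_0^t\hat k\,d\hat M-S(t)(\mathbb P_n-\mathbb P)\hat g .$$
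The first term is $O_p(n^{-1/2})$ by Lemma S2(b) and (D2). The second is $O_p(R)$ by Lemma S2(a) and (8).

For the third term, $\hat g/(1+|\hat k-k|_V)$ lies in a fixed bounded Donsker class, the divisor is $O_p(1)$, and $\|\hat g\|\le K\sup_s|\hat k-k|=O_p(\rho)$. Apply (D2). On the event $R>n^{-1/2}$, the term is $O_p(n^{-1/2})$ and hence $O_p(R)$. On the complement, $\|\hat g\|=O_p(n^{-1/2})$, so the term is $o_p(n^{-1/2})$. This proves (5).

Finally, suppose the fits converge, and let $M$ be the version of $\hat M$ computed from their limits. By Condition 2, $\hat X(s)$ is a Lipschitz function of the fitted values, so $\sup_s\|\hat M(s)-M(s)\|=o_p(1)$. Lemma S2(a) gives $\|\hat\phi-\phi\|=o_p(1)$, and (D2) gives $(\mathbb P_n-\mathbb P)(\hat\phi-\phi)=o_p(n^{-1/2})$. The central limit theorem applies to the bounded function $\phi$. ∎

**Proof of Corollary 3.3.** With superscripts marking the constant regimes, $\hat X=d_\eta\hat X^{(1)}+(1-d_\eta)\hat X^{(0)}$ and $R\le R^{(0)}+R^{(1)}$. By (D1), one Donsker class serves for all $\eta$. The constants in Steps 1 and 2 depend on $\eta$ only through a lower bound on $S^*(t;\eta)$. So (8), Condition 3 and (10) hold uniformly in $\eta$, with $R^{(0)}+R^{(1)}$ in place of $R$. This is the first claim. The second follows from
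$$S^*(t;\eta^{opt})-S^*(t;\hat\eta)\le2\sup_\eta|\hat S(t;\eta)-S^*(t;\eta)|=o_p(1).\qquad∎$$
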